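\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts}
\usepackage{enumitem}

\begin{document}
\begin{frontmatter}

\title{First-order adaptation of a Steiner network with polyhedral obstacles and changing topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the terminals of a Steiner minimum tree move slightly, one would like to update the tree rather than recompute it. Rosenberg, Ye and Anderson gave a first-order update for the obstacle-free plane, assuming that the topology is preserved, and conjectured that their method extends to soft obstacles. We prove a first-order approximation theorem for soft and hard polyhedral obstacles in every dimension, provided that no terminal lies on an obstacle boundary. The topology may change, and the original minimum tree need not be unique or isolated. After a small displacement $\delta t$, every minimum tree is within $O(\|\delta t\|^2)$ of a solution of a convex quadratic programme built from one of the original minimum trees. These programmes also give the new cost to within $O(\|\delta t\|^3)$. In the obstacle-free plane each programme is an isotonic regression. If terminals of degree three are allowed, choosing the new topology is NP-hard there, even when the original tree is unique and given. Examples show that first-order behaviour can fail for a terminal on a boundary or for a curved obstacle.
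\end{abstract}

\begin{keyword}
Steiner tree, Network Optimisation, Perturbed Networks, Soft Obstacles, Sensitivity Analysis
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The Euclidean Steiner tree problem asks for a shortest network joining finitely many given points, the \textit{terminals}. A solution is a Euclidean Steiner minimum tree (ESMT), and its additional branching nodes are \textit{Steiner points}. The structure of ESMTs was described by \cite{GP}, and computing one is NP-hard \citep{GGJ}. In applications the network often has to avoid some regions (\textit{hard obstacles}) and pay a higher rate in others (\textit{soft obstacles}). Heuristics for this version were developed by \cite{Garrote} and \cite{R21}, and the case of two terminals is the weighted region problem of \cite{MP}.

\cite{RYA} asked how a known ESMT should be adapted when its terminals move by $\delta t$. Their main theorem states that the Steiner points move, to first order, by
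\begin{equation}\label{eq:source}
\delta s\approx-\left(\frac{\partial^2J}{\partial s^2}\right)^{-1}\frac{\partial^2J}{\partial t\,\partial s}\,\delta t,
\end{equation}
where $J$ is the total length. It is restricted to the plane without obstacles, and it assumes that the topology does not change. They conjectured that the method can be extended to the points at which a network enters and leaves soft obstacles, and they listed hard obstacles and three dimensions as further directions.

The closest other work also concerns the obstacle-free problem. Variations of the length under motions of the terminals were used by \cite{RT}. \cite{IT} proved, in every dimension, that the Steiner points of a non-degenerate tree depend analytically on the terminals. They extended this to \textit{stable} shortest trees, in which no two edges meet at a terminal at exactly $2\pi/3$. The excluded configurations are those at which a new Steiner point can appear. \citet[Lemma~3]{CPT} restrict the topologies that can occur after a small shift, but that lemma does not locate the new Steiner points. Reoptimisation of Steiner trees in graphs is a separate subject; see \cite{Bilo}. We know of no earlier first-order theorem for Steiner trees among obstacles that allows the topology to change.

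This paper gives such a theorem for polyhedral obstacles in $\mathbb R^d$, for terminals off the obstacle boundaries (Theorem~\ref{thm:main}). The linear system behind \eqref{eq:source} is replaced by a convex quadratic programme, and the error is quadratic in $\delta t$. No uniqueness, non-degeneracy or invertibility is assumed. For trees that cross the boundaries transversally we obtain the conjectured extension of \eqref{eq:source} (Corollary~\ref{cor:linear}). In general the Hessian can be singular, and the more general statement is needed. Without obstacles, the theorem covers the unstable trees left out by \cite{IT}. In the plane we solve the programme in terms of an isotonic regression (Proposition~\ref{prop:plane}), and show that selecting the new topology is NP-hard when terminals of degree three are allowed (Theorem~\ref{thm:hard}).

The use of an auxiliary second-order problem comes from general perturbation theory \citep{BS}, where it is justified under constraint qualifications and second-order conditions. We replace such conditions by an argument with elementary vectors \citep{Rock}, of the kind used in the proximity theorems of \cite{CGST} and \cite{HS}.

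Section~\ref{sec:background} formulates the problem, and Section~\ref{sec:main} contains the main results. Section~\ref{sec:examples} gives an example and examines the limits of the theorem. Section~\ref{sec:conclusion} concludes.

\section{Background and Problem Formulation}\label{sec:background}

In this section, we describe the obstacle model, reduce it to finitely many convex problems, and state the perturbed problem.

\subsection{Steiner Minimum Trees with Obstacles}

Let $d\ge2$. A \textit{medium} is a finite family of closed convex polyhedra $P_1,\dots,P_N\subseteq\mathbb R^d$, called \textit{cells}, with weights $\omega_1,\dots,\omega_N>0$. Cells may overlap, be unbounded, or have empty interior. The cost per unit length at $p$ is
\[
\omega(p)=\min\{\omega_i:p\in P_i\},
\]
with $\omega(p)=\infty$ if no cell contains $p$. Thus a soft obstacle consists of cells of higher weight, a hard obstacle is a region covered by no cell, and boundaries are charged at the cheaper rate. The single cell $\mathbb R^d$ with weight $1$ gives the classical problem.

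A \textit{network} is a finite connected graph whose edges are drawn as rectifiable paths. Its cost is the sum of the integrals of $\omega$ along the edges.

\begin{prob}[Steiner tree problem with obstacles]
Given terminal positions $t=(t_1,\dots,t_n)$, find a network of least cost that has the terminals among its nodes.
\end{prob}

We call a solution, regarded as a subset of $\mathbb R^d$, a \textit{minimum tree}, and write $m(t)$ for its cost. The unperturbed terminals are $\bar t$, and $\bar m=m(\bar t)$. The following is assumed throughout Sections~\ref{sec:background} and~\ref{sec:main}.

\begin{assum}\label{ass}
The $n\ge2$ points $\bar t_j$ are distinct, they can be joined at finite cost, and none lies on the boundary of a cell.
\end{assum}

The last condition can be arranged whenever $\omega$ is constant near each terminal. One adds small disjoint cubes about the terminals as cells, and subdivides what remains of the original cells outside the open cubes.

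A \textit{type} $\tau$ is a tree whose nodes are the terminals and some \textit{movable} nodes of degree at least two, together with a cell $P_e$ for each edge $e$. We require $\bar t_j\in P_e$ if $e$ is incident to terminal $j$, and write $w_e$ for the weight of $P_e$. A movable node $v$ is confined to $C_v=\bigcap_{e\ni v}P_e$, which we require to be nonempty. Movable nodes represent Steiner points, entry and exit points, and bends.

A \textit{realisation} of $\tau$ is a vector $s\in C=\prod_vC_v$, with all edges drawn straight. Edges of length zero are allowed. After orienting the edges, the vector along $e$ has the form $z_e=A_es+B_et$, and we put
\begin{equation}\label{eq:J}
J_\tau(t,s)=\sum_e w_e\|z_e\| .
\end{equation}

\begin{lem}\label{lem:types}
There is a finite set $\Theta$ of types such that, for all $t$ near $\bar t$,
\[
m(t)=\min_{\tau\in\Theta}\ \min_{s\in C}J_\tau(t,s),
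\]
and the minimum trees are exactly the realisations attaining this minimum.
\end{lem}

\begin{pf}
Let $\gamma:[0,\ell]\to\mathbb R^d$ be a path of finite cost, parametrised by arc length. It lies in the union of the cells, since that union is closed. Suppose that $\gamma((0,\ell))$ meets at most $k$ cells. We claim that $\gamma$ can be replaced by at most $2^k-1$ segments, each inside an assigned cell, whose weighted length is at most the cost of $\gamma$, with equality only if the image is unchanged.

If $\ell=0$, no segment is needed. Otherwise let $P_i$ be a cheapest cell met by $\gamma((0,\ell))$, and let $a$ and $b$ be the infimum and supremum of the times in $(0,\ell)$ at which it is met. The cost of $\gamma|_{[a,b]}$ is at least $\omega_i(b-a)$. So we may replace this part by the segment $[\gamma(a),\gamma(b)]\subseteq P_i$, and we gain strictly unless it was that segment. The sets $\gamma((0,a))$ and $\gamma((b,\ell))$ avoid $P_i$, and the claim follows by induction on $k$.

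Any network contains a tree spanning the terminals that consists of at most $2n-3$ paths. For $t$ near $\bar t$, each $t_j$ lies in the same cells as $\bar t_j$. Applying the claim to each path therefore gives a realisation of a type with at most $(2n-3)(2^N-1)$ edges. Its value $J_\tau$ is at most the cost of the network, with equality only if the image is unchanged. Let $\Theta$ consist of all types of this size. Conversely, each realisation is a network of cost at most $J_\tau$. Finally, $J_\tau(t,\cdot)$ is coercive and so attains its minimum on $C$. \hfill$\qed$
\end{pf}

Any finite set $\Theta$ with the properties in Lemma~\ref{lem:types} may be used below.

\subsection{Perturbed Steiner Tree Problem}

\begin{prob}[Perturbed problem]\label{prob:pert}
Given the minimum trees for $\bar t$, describe the minimum trees for $\bar t+\delta t$ up to an error $o(\|\delta t\|)$, without assuming that the topology is preserved.
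\end{prob}

Call $\tau\in\Theta$ \textit{optimal} if $\min_CJ_\tau(\bar t,\cdot)=\bar m$, and let $S_\tau$ be the compact convex set on which this minimum is attained. Each point of $S_\tau$ is a minimum tree for $\bar t$, possibly with some edges of length zero. Since $J_\tau$ is Lipschitz in $t$, uniformly in $s$, only optimal types give minimum trees when $\delta t$ is small. A change of topology occurs, for instance, when an edge of length zero opens. We write $\Delta=\|\delta t\|$.

\section{Main Results}\label{sec:main}

We first attach a quadratic programme to each optimal type and prove the approximation theorem. We then specialise it to entry and exit points, and to networks without obstacles.

\subsection{Cost Function and Associated Quadratic Programme}\label{ssec:qp}

Fix an optimal type and drop the subscript $\tau$. Write $C=\{s:g_i(s)\ge0\text{ for all }i\}$, where each of the finitely many $g_i$ is a nonconstant affine function of one movable node. By convexity, $s\in C$ minimises $J(t,\cdot)$ if and only if there are \textit{multipliers} $(y,\mu)$ with
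\begin{subequations}\label{eq:kkt}
\begin{gather}
\|y_e\|\le w_e,\qquad y_e^\top z_e=w_e\|z_e\|,\label{eq:kkta}\\
\sum_eA_e^\top y_e=\sum_i\mu_i\nabla g_i,\quad \mu_i\ge0,\quad\mu_ig_i(s)=0.\label{eq:kktb}
\end{gather}
\end{subequations}
The $y_e$ are the forces in the mechanical model of \cite{GP}.

Let $(\bar y,\bar\mu)$ be multipliers for $\bar t$ and some point of $S$, and put $\varphi=\sum_eB_e^\top\bar y_e$. Expanding $\sum_e\bar y_e^\top z_e$ by \eqref{eq:kkt} gives, for all $s$ and $\delta t$,
\begin{align}
J(\bar t+\delta t,s)={}&\bar m+\varphi^\top\delta t+\sum_i\bar\mu_ig_i(s)\nonumber\\
&+\sum_e\left(w_e\|z_e\|-\bar y_e^\top z_e\right).\label{eq:identity}
\end{align}
All summands in the two sums are nonnegative on $C$. Taking $\delta t=0$ shows that all points of $S$ have the same set of multipliers, and this set is convex.

Call an edge \textit{locked} if $\|y_e\|<w_e$ for some multiplier, and \textit{tight} otherwise. By averaging, we fix $(\bar y,\bar\mu)$ once and for all so that $\|\bar y_e\|<w_e$ on every locked edge. On a tight edge, strict convexity of the ball shows that all multipliers have the same force $y_e=w_eu_e$, with $\|u_e\|=1$. For a tight edge we write
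\[
z_e=a_eu_e+b_e,\qquad b_e\perp u_e .
\]
Let $C^0=\prod_vC^0_v$ be the face of $C$ on which $g_i=0$ whenever $\bar\mu_i>0$. Evaluating the edges at $(\bar t+\delta t,s)$, define the polyhedron
\begin{align*}
F(\delta t)=\{s\in C^0:\ &z_e=0\text{ for locked }e,\\
&a_e\ge0\text{ for tight }e\}.
\end{align*}
By \eqref{eq:identity}, $S$ is the subset of $F(0)$ on which all $b_e$ vanish, and on $F(\delta t)$ we have
\begin{equation}\label{eq:excess}
J(\bar t+\delta t,s)=\bar m+\varphi^\top\delta t+\sum_{e\text{ tight}}w_e(\|z_e\|-a_e).
\end{equation}

For $\bar s\in S$ let $l_e$ be the length of $e$ at $(\bar t,\bar s)$. It is an affine function of $\bar s\in S$, and it vanishes if $e$ is locked. The programme $Q(\bar s,\delta t)$, in the variable $s$, is
\begin{equation}\label{eq:QP}
\begin{aligned}
\text{minimise}\quad&\sum_{e:\,l_e>0}\frac{w_e}{2l_e}\|b_e\|^2\\
\text{subject to}\quad&s\in F(\delta t),\\
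&b_e=0\text{ for tight $e$ with }l_e=0 .
\end{aligned}
\end{equation}
Thus a tight edge of length zero may open, but only in the direction of its force. We write $V(\bar s,\delta t)$ for the optimal value, and
\[
M(\bar s,\delta t)=\bar m+\varphi^\top\delta t+V(\bar s,\delta t)
\]
for the predicted cost.

We shall use the error bound of \cite{Hoffman}. It states that the distance from a point to the solution set of a solvable system of linear inequalities is at most a constant times the largest violation at that point. The constant depends only on the coefficient matrix.

We also need a reference displacement. Given $s^0\in S$, call an edge \textit{long} if it has positive length at $(\bar t,s^0)$, and \textit{short} otherwise. Let $R\,\delta t$ be the displacement that carries each movable node of $s^0$ lying at a terminal along with that terminal, and fixes the other nodes. By Assumption~\ref{ass}, a node $v$ lying at a terminal is interior to $C_v$. Hence
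\begin{equation}\label{eq:R}
\begin{aligned}
A_eR\,\delta t+B_e\delta t&=0&&\text{if $e$ is short},\\
\nabla g_i^\top R\,\delta t&=0&&\text{if }g_i(s^0)=0 .
\end{aligned}
\end{equation}

\begin{lem}\label{lem:solvable}
For small $\Delta$, uniformly in $\bar s\in S$, the programme $Q(\bar s,\delta t)$ has a solution within $O(\Delta)$ of $\bar s$. All its solutions have the same vectors $b_e$.
\end{lem}

\begin{pf}
Let $\bar s\in S$ be near $s^0$. Then $\bar s+R\,\delta t$ is feasible. Indeed, by \eqref{eq:R} the short edges and the constraints active at $s^0$ keep their values, while the long edges and the other constraints have slack. The objective at this point is $O(\Delta^2)$. Since $S$ is compact, $V=O(\Delta^2)$ uniformly.

The image of the feasible set under $s\mapsto(b_e)$ is a polyhedron, on which the objective is coercive and strictly convex. So there is a unique optimal $(\hat b_e)$. As the $l_e$ are bounded, $\hat b_e=O(\Delta)$. The solution set is
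\begin{equation}\label{eq:solset}
\{s\in F(\delta t):b_e=\hat b_e\text{ for all tight }e\}.
\end{equation}
The coefficient matrix of this system does not depend on $\bar s$ or $\delta t$, and $\bar s$ violates the system by $O(\Delta)$. Hoffman's bound completes the proof. \hfill$\qed$
\end{pf}

The following notion takes the place of invertibility of the Hessian. We call the type \textit{rigid} if there is no nonzero vector $h$, parallel to $C^0$, such that $A_eh=0$ for all locked edges and $A_eh\in\mathbb Ru_e$ for all tight edges.

\begin{lem}\label{lem:rigid}
An optimal type is rigid if each movable node $v$ satisfies one of the following:
\begin{enumerate}[label=(\alph*)]
\item $v$ has three edges, all tight, with pairwise non-parallel $u_e$;
\item no tight edge at $v$ has $u_e$ parallel to $C_v^0$;
\item $v$ is joined to a terminal by a locked edge.
\end{enumerate}
\end{lem}

\begin{pf}
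Suppose that $h\neq0$ is as in the definition. The nodes with $h_v\ne0$ induce a forest, so one of them, $v$, has at most one neighbour among them. Every edge $e$ from $v$ to a terminal, or to a node where $h$ vanishes, has $A_eh=\pm h_v$. It is therefore tight, with $u_e$ parallel to $h_v$. This applies to all edges at $v$ but at most one, and contradicts each of (a), (b) and (c). \hfill$\qed$
\end{pf}

Case (a) corresponds to the invertibility statements of \citet[Lemma~4.11]{IT} and \citet[Theorem~1]{RYA}.

\subsection{First-Order Approximation Theorem}

The proof of the main theorem rests on the following fact about orthogonal subspaces.

\begin{lem}\label{lem:sign}
For each subspace $L\subseteq\mathbb R^D$ there is $\kappa\ge1$ with the following property. Let $p\in L$, $q\in L^\perp$ and $\rho,\sigma\ge0$. Suppose that every index $j$ with $p_jq_j<0$ has $|p_j|\le\rho$ or $|q_j|\le\sigma$. Then every index $j$ has $|p_j|\le\kappa\rho$ or $|q_j|\le\kappa\sigma$.
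\end{lem}

\begin{pf}
An \textit{elementary vector} of a subspace is a nonzero vector of minimal support. There are finitely many up to scaling. Every vector of the subspace is a sum of at most $D$ elementary vectors, whose nonzero entries have the same signs as its own \citep{Rock}. Let $\chi\ge1$ bound the ratio of the moduli of two nonzero entries of an elementary vector of $L$ or $L^\perp$, and put $\kappa=D\chi$.

Suppose that $|p_j|>\kappa\rho$ and $|q_j|>\kappa\sigma$. Some elementary summand $p'$ of $p$ has $|p'_j|>\chi\rho$, so $|p_i|\ge|p'_i|>\rho$ throughout its support. Likewise, some summand $q'$ of $q$ has $q'_j\neq0$, and $|q_i|>\sigma$ throughout its support. By hypothesis, $p'_iq'_i>0$ on the common support, which contains $j$. This contradicts $p'\perp q'$. \hfill$\qed$
\end{pf}

\begin{thm}[First-order approximation theorem]\label{thm:main}
\textnormal{}\\
Under Assumption~\ref{ass}, there are $\varepsilon_0,K>0$, depending on the medium and on $\bar t$, such that the following hold whenever $\Delta=\|\delta t\|\le\varepsilon_0$.
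\begin{enumerate}[label=(\roman*)]
\item Every minimum tree for $\bar t+\delta t$ is a realisation of an optimal type. If $\tau$ is optimal and $s$ minimises $J_\tau(\bar t+\delta t,\cdot)$ on $C$, then there are $\bar s\in S_\tau$ and a solution $\hat s$ of $Q_\tau(\bar s,\delta t)$ with
\begin{gather}
\|\hat s-\bar s\|\le K\Delta,\qquad\|s-\hat s\|\le K\Delta^2,\label{eq:pos}\\
|J_\tau(\bar t+\delta t,s)-M_\tau(\bar s,\delta t)|\le K\Delta^3.\label{eq:val}
\end{gather}
\item With the infimum taken over all optimal $\tau$ and all $\bar s\in S_\tau$,
\[
\left|m(\bar t+\delta t)-\inf M_\tau(\bar s,\delta t)\right|\le K\Delta^3 .
\]
If $s$ in (i) is a minimum tree, then its pair $(\tau,\bar s)$ attains this infimum to within $2K\Delta^3$.
\item If $\tau$ is rigid, then $S_\tau=\{\bar s\}$, and $Q_\tau(\bar s,\delta t)$ has a unique solution $\bar s+X_\tau(\delta t)$. The map $X_\tau$ is continuous, piecewise linear and positively homogeneous. Every minimiser $\bar s+\delta s$ of $J_\tau(\bar t+\delta t,\cdot)$ satisfies
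\begin{equation}\label{eq:main}
\|\delta s-X_\tau(\delta t)\|\le K\Delta^2,
\end{equation}
and the value of $J_\tau$ at $(\bar t+\delta t,\bar s+X_\tau(\delta t))$ is within $K\Delta^3$ of $M_\tau(\bar s,\delta t)$.
\end{enumerate}
\end{thm}

Before giving the proof, we comment on how the parts fit together. Part (i) says how a minimum tree moves, and part (ii) restricts which of the original minimum trees is the one that moves. If all optimal types are rigid, then solving \eqref{eq:QP} for each and taking the least $M_\tau$ gives a network whose cost is within $O(\Delta^3)$ of optimal. In the non-rigid case $\bar s$ may depend on $\delta t$, and Section~\ref{ssec:limits} shows that this is unavoidable. The estimates are uniform over $S_\tau$, even where edge lengths tend to zero.

\begin{pf}[Theorem~\ref{thm:main}]
There are finitely many optimal types, so we fix one.

\textit{Part (i).} Choose $\gamma>0$ with $\|\bar y_e\|+\gamma\sqrt d\le w_e$ for all locked edges. Let $\tilde J$ be obtained from $J$ by replacing the term of each locked edge by $\bar y_e^\top z_e+\gamma\|z_e\|_1$. Then $\tilde J$ is convex and $\tilde J\le J$, with equality when the locked edges vanish. By \eqref{eq:identity}, the set of minimisers of $\tilde J(\bar t,\cdot)$ on $C$ is $S$, so this function has bounded level sets in $C$. As $\tilde J$ is uniformly Lipschitz in $t$, minimisers of $\tilde J(\bar t+\delta t,\cdot)$ exist and approach $S$ as $\Delta\to0$.

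We shall show that, for small $\Delta$, every minimiser $s$ of $\tilde J$ lies in $F(\delta t)$ and satisfies \eqref{eq:pos} and \eqref{eq:val}. Then $J$ and $\tilde J$ have the same minimum value, so every minimiser of $J$ minimises $\tilde J$, and (i) follows.

The case $\delta t=0$ is trivial. Arguing by contradiction, it suffices to take a sequence of nonzero $\delta t\to0$, with minimisers $s$ of $\tilde J$, and to prove the assertions along a subsequence. We suppress the index of the sequence. Edges are evaluated at $(\bar t+\delta t,s)$. We may assume that $s\to s^0\in S$ and that $Z=\{e:z_e=0\}$ is constant. Long edges, short edges and $R$ refer to $s^0$, and $z^0_e$ is the limit of $z_e$.

\textit{Step 1: the forces converge on tight edges.} Optimality of $s$ gives $(y,\mu)$ satisfying \eqref{eq:kktb}, satisfying \eqref{eq:kkta} on tight edges, and with $y_e-\bar y_e\in\gamma\,\partial\|\cdot\|_1(z_e)$ on locked edges. In particular $\|y_e\|\le w_e$ for every edge, so we may assume that $y$ converges. The limit satisfies \eqref{eq:kkta} at $(\bar t,s^0)$, since locked edges vanish there. It satisfies \eqref{eq:kktb} for some $\mu$, since the cone generated by the $\nabla g_i$ active at $s^0$ is closed. It is therefore part of a multiplier for $\bar t$, and hence $y_e\to w_eu_e$ on tight edges.

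Put $q_e=y_e-\bar y_e$ and $q_i=\bar\mu_i-\mu_i$. On a tight edge write
\[
q_e=-\alpha_eu_e+\eta_e,\qquad\eta_e\perp u_e,\quad\alpha_e\ge0 .
\]
By \eqref{eq:kkta},
\begin{equation}\label{eq:edge}
a_e=\|z_e\|(1-\alpha_e/w_e),\qquad b_e=\|z_e\|\eta_e/w_e .
\end{equation}
If $e\notin Z$, then $\|y_e\|=w_e$, and so
\begin{equation}\label{eq:alpha}
2w_e\alpha_e=\|q_e\|^2=\alpha_e^2+\|\eta_e\|^2 .
\end{equation}
Let $\zeta$ be the largest $\|q_e\|$ over tight edges $e\notin Z$. We have shown that $\zeta\to0$. In particular, eventually $a_e\ge0$ on all tight edges.

Let $\Pi h=((A_eh)_e,(\nabla g_i^\top h)_i)$, and let $L$ be the range of $\Pi$. As coordinates in the block of a tight edge, we use an orthonormal basis beginning with $u_e$. The first coordinate is called \textit{longitudinal} and the others \textit{transverse}. For locked edges we use the standard basis. By \eqref{eq:kktb}, the vector $q=((q_e),(q_i))$ lies in $L^\perp$.

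\textit{Step 2: $q_e=O(\Delta)$ on long edges.} Let $p=\Pi(s-R\,\delta t-s^0)\in L$. We examine its blocks using \eqref{eq:R}.

If $g_i(s^0)>0$, then eventually $q_i=0$. If $g_i(s^0)=0$, then $p_i=g_i(s)$ and $p_iq_i=\bar\mu_ig_i(s)\ge0$. On a short edge $p_e=z_e$, and $p_e^\top q_e$ equals $\|z_e\|\alpha_e$ or $\gamma\|z_e\|_1$ according as $e$ is tight or locked. Both are nonnegative. A long edge is tight and has $p_e=z_e-z_e^0+O(\Delta)$. By \eqref{eq:edge} and \eqref{eq:alpha},
\[
p_e^\top q_e=\frac{\|z_e\|+\|z^0_e\|}{2w_e}\|q_e\|^2+O(\Delta)\|q_e\| .
\]
Since $p^\top q=0$, summation gives $q_e=O(\Delta)$ on all long edges.

\textit{Step 3: $\zeta=O(\Delta)$ and $s\in F(\delta t)$.} We apply Lemma~\ref{lem:sign} to $p$ and $q$. The product $p_jq_j$ is nonnegative in the constraint coordinates and in the coordinates of locked edges. By \eqref{eq:edge}, it is also nonnegative in the transverse coordinates of short tight edges. So it can be negative only on a long edge, where $q_j=O(\Delta)$, or in the longitudinal coordinate of a tight edge $e\notin Z$, where $|q_j|=\alpha_e=O(\zeta^2)$. The lemma with $\rho=0$ gives
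\begin{equation}\label{eq:boot}
q_j=O(\Delta+\zeta^2)\quad\text{whenever }p_j\ne0 .
\end{equation}
On a short tight edge $e\notin Z$, each nonzero coordinate of $\eta_e$ has $p_j\neq0$, by \eqref{eq:edge}. Hence $\zeta=O(\Delta+\zeta^2)$. Since $\zeta\to0$, we obtain $\zeta=O(\Delta)$.

A nonzero coordinate of $z_e$ on a locked edge would have $p_j\neq0$ and $|q_j|=\gamma$. A constraint with $\bar\mu_i>0$ and $g_i(s)>0$ would have $p_i\ne0$ and $q_i=\bar\mu_i$. Both eventually contradict \eqref{eq:boot}. Thus $s\in F(\delta t)$, and for tight $e\notin Z$,
\begin{equation}\label{eq:orders}
\eta_e=O(\Delta),\qquad\alpha_e=O(\Delta^2).
\end{equation}

\textit{Step 4: choice of $\bar s$.} Let $S_Z$ be the subset of $S$ on which the edges of $Z$ have length zero. This polytope contains $s^0$. By \eqref{eq:edge} and \eqref{eq:orders}, $s$ violates its defining linear system by $O(\Delta)$. Hoffman's bound gives $s'\in S_Z$ with $s-s'=O(\Delta)$.

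By averaging, choose a fixed $s''\in S_Z$ at which every edge has positive length unless it vanishes on all of $S_Z$. Put $\bar s=(1-\Delta)s'+\Delta s''$. Then $s-\bar s=O(\Delta)$, and $l_e=0$ for $e\in Z$. Moreover, each $l_e$ is either $0$ or at least $c\Delta$, for a constant $c>0$. Since $\|z_e\|=l_e+O(\Delta)$, equations \eqref{eq:edge} and \eqref{eq:orders} give
\begin{equation}\label{eq:approx}
b_e=l_e\eta_e/w_e+O(\Delta^2)
\end{equation}
for all tight edges. (For $e\in Z$, both $b_e$ and $l_e$ vanish.)

\textit{Step 5: comparison with the programme.} Let $\hat s$ solve $Q(\bar s,\delta t)$, and mark its edge quantities with hats. The optimality conditions of \eqref{eq:QP} give $\hat q\in L^\perp$ with the following properties. On tight edges, $\hat q_e=-\hat\alpha_eu_e+\hat\eta_e$ with $\hat\eta_e\perp u_e$ and
\[
\hat\alpha_e\ge0,\qquad\hat\alpha_e\hat a_e=0,\qquad\hat b_e=l_e\hat\eta_e/w_e .
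\]
If $\bar\mu_i=0$, then $\hat q_i=-\hat\mu_i\le0$ and $\hat\mu_ig_i(\hat s)=0$. The remaining entries are unrestricted. We apply Lemma~\ref{lem:sign} to $p^*=\Pi(s-\hat s)$ and $q^*=q-\hat q$. There are four kinds of coordinate.
\begin{itemize}
\item For locked edges, and for constraints with $\bar\mu_i>0$, we have $p^*_j=0$.
\item For the other constraints, $p_i^*q_i^*=\hat\mu_ig_i(s)+\mu_ig_i(\hat s)\ge0$.
\item In a longitudinal coordinate, $p^*_j=a_e-\hat a_e$ and $q^*_j=\hat\alpha_e-\alpha_e$. If $p^*_j<0$, then $\hat a_e>0$, so $\hat\alpha_e=0$ and $q_j^*\le0$. If $p_j^*>0$, then $e\notin Z$ and $q^*_j\ge-\alpha_e$. By \eqref{eq:orders}, a negative product therefore forces $q_j^*=O(\Delta^2)$.
\item In a transverse coordinate, \eqref{eq:approx} gives $p_j^*=l_eq_j^*/w_e+O(\Delta^2)$. A negative product forces $p^*_j=O(\Delta^2)$.
\end{itemize}
The lemma shows that in each coordinate $p_j^*$ or $q_j^*$ is $O(\Delta^2)$. In a transverse coordinate either alternative gives $p_j^*=O(\Delta^2)$, because $l_e$ is bounded. Hence
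\begin{equation}\label{eq:bb}
b_e-\hat b_e=O(\Delta^2).
\end{equation}
So $s$ violates the system \eqref{eq:solset} by $O(\Delta^2)$. By Hoffman's bound we may choose $\hat s$ within $O(\Delta^2)$ of $s$, which proves \eqref{eq:pos}.

Finally, put $W=\sum_{l_e>0}l_e\|\eta_e\|^2/(2w_e)$. By \eqref{eq:edge}, \eqref{eq:alpha} and \eqref{eq:orders}, the sum in \eqref{eq:excess} equals
\[
\sum_{e\notin Z}\|z_e\|\alpha_e=W+O(\Delta^3).
\]
By \eqref{eq:orders}, \eqref{eq:approx} and \eqref{eq:bb},
\[
V(\bar s,\delta t)=W+O(\Delta^3)+\sum_{l_e>0}O(\Delta^4/l_e).
\]
As each positive $l_e$ is at least $c\Delta$, this proves \eqref{eq:val}.

\textit{Part (ii).} In view of (i), it suffices to show that $m(\bar t+\delta t)\le M(\bar s,\delta t)+O(\Delta^3)$ uniformly in $\bar s\in S$. Let $\hat s$ be the solution given by Lemma~\ref{lem:solvable}. Fix $s^0\in S$ whose edge lengths $l_e^0$ are positive except for edges that vanish on all of $S$. The point $s^0+R\,\delta t$ is feasible for $Q(s^0,\delta t)$, and its transverse parts $b_e^0$ are $O(\Delta)$. With $\lambda=K'\Delta$, put
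\[
s=(1-\lambda)\hat s+\lambda(s^0+R\,\delta t)\in F(\delta t).
\]
A tight edge with $l_e^0=0$ has $b_e=0$ and contributes nothing to \eqref{eq:excess}. If $l^0_e>0$, then
\[
a_e=(1-\lambda)l_e+\lambda l_e^0+O(\Delta)\ge(1-\lambda)l_e+\lambda l_e^0/2,
\]
provided that the constant $K'$ is large and $\Delta$ is then small enough. The Cauchy--Schwarz inequality gives
\[
\|z_e\|-a_e\le\frac{\|b_e\|^2}{2a_e}\le(1-\lambda)\frac{\|\hat b_e\|^2}{2l_e}+\lambda\frac{\|b_e^0\|^2}{l_e^0},
\]
where the first term on the right is absent if $l_e=0$. The second term is $O(\Delta^3)$. Summing in \eqref{eq:excess} proves the bound.

\textit{Part (iii).} The difference of two points of $S$ is a vector $h$ as in the definition of rigidity, so $S=\{\bar s\}$. By Lemma~\ref{lem:solvable}, the same argument shows that \eqref{eq:QP} has a unique solution.

Delete from \eqref{eq:QP} the inequalities that are strict at $(\bar t,\bar s)$. The remaining constraints and the $b_e$ are linear and homogeneous in $(\delta t,s-\bar s)$. By \eqref{eq:R} with $s^0=\bar s$, the resulting programme is feasible for every $\delta t$. As before, it has a unique solution $\bar s+X(\delta t)$. The graph of $X$ is a projection of the set defined by the optimality conditions, and so it is a finite union of polyhedral cones. Thus $X$ is piecewise linear, continuous and positively homogeneous.

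For small $\Delta$ the deleted inequalities hold at $\bar s+X(\delta t)$, so this point solves \eqref{eq:QP}, and \eqref{eq:main} follows from (i). The last assertion follows from \eqref{eq:excess}, since $\|z_e\|-a_e=\|b_e\|^2/(2l_e)+O(\Delta^3)$ for each of the fixed lengths $l_e>0$. \hfill$\qed$
\end{pf}

\subsection{Entry and Exit Points}

When no edge has length zero and no node is about to change face, the programme reduces to a linear system.

\begin{cor}\label{cor:linear}
Let $\tau$ be optimal, and let $\bar s\in S_\tau$ have no edge of length zero and lie in the relative interior of $C^0$. Suppose that each movable node $v$ either has three edges meeting at $2\pi/3$, or has no edge parallel to $C_v^0$. Let the columns of $E$ be a basis of the directions of $C^0$. Then
\[
H=E^\top\frac{\partial^2J_\tau}{\partial s^2}(\bar t,\bar s)\,E
\]
is positive definite, and every minimiser $\bar s+\delta s$ of $J_\tau(\bar t+\delta t,\cdot)$ satisfies
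\[
\delta s=-EH^{-1}E^\top\frac{\partial^2J_\tau}{\partial t\,\partial s}(\bar t,\bar s)\,\delta t+O(\Delta^2).
\]
\end{cor}

\begin{pf}
All edges are tight, and $\tau$ is rigid by Lemma~\ref{lem:rigid}. The Hessian of $w_e\|z_e\|$ with respect to $z_e$ is $w_e(I-u_eu_e^\top)/l_e$. So the objective of \eqref{eq:QP} is half the second differential of $J_\tau$, and rigidity says that $H$ is positive definite. Near $\bar s$, the only constraint is that $s-\bar s$ lies in the range of $E$. Minimising the quadratic and applying \eqref{eq:main} gives the formula. \hfill$\qed$
\end{pf}

The second alternative for $v$ includes every transversal entry or exit point, and every bend for which $C^0_v$ is a vertex of an obstacle. This is the extension of \eqref{eq:source} conjectured by \cite{RYA}, for polyhedral obstacles. Without obstacles one has $E=I$, and \eqref{eq:source} is recovered.

\subsection{Networks without Obstacles}

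Suppose now that $\omega\equiv1$. We may take $\Theta$ to be the set of \textit{full topologies}, in which the terminals are the leaves and all movable nodes have degree three. Edges of an ESMT meet at angles of at least $2\pi/3$, so its nodes have degree at most three, and at degree three all angles equal $2\pi/3$ \citep[Assertions~4.7 and~4.9]{IT}. A \textit{corner} is a pair of edges meeting at a terminal at exactly $2\pi/3$.

The optimal types arise from the ESMTs by splitting terminals, and \eqref{eq:kkt} determines the forces uniquely.
\begin{itemize}
\item At a terminal of degree two, both edges are attached to a movable node, which is joined to the terminal by an edge of length zero. The force on this edge is the sum of two unit vectors. The edge is tight at a corner and locked otherwise.
\item At a terminal of degree three, the type chooses one of the three corners. Its two edges are attached to a node $v'$, which is joined by a tight edge of length zero to a node $v$. The node $v$ carries the third edge. It is joined to the terminal by an edge with zero force, which is locked.
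\end{itemize}
Every movable node thus satisfies (a) or (c) of Lemma~\ref{lem:rigid}, and Theorem~\ref{thm:main} gives the following.

\begin{cor}\label{cor:free}
Without obstacles, in any dimension and for any distinct terminals, every optimal full topology is rigid. For small $\Delta$, each ESMT for $\bar t+\delta t$ is within $O(\Delta^2)$ of one of the finitely many trees $\bar s+X_\tau(\delta t)$. If the ESMT for $\bar t$ is unique and has no terminal of degree three, there is only one such tree.
\end{cor}

In the plane the programme has a simple description. Cut an ESMT at its terminals into \textit{full components} $\Gamma$, of lengths $L_\Gamma$. For a leaf $j$ of $\Gamma$, let $u_{\Gamma j}$ be the unit vector along its edge, pointing towards $j$. With $\times$ denoting the planar cross product, put
\[
\theta^0_\Gamma=\frac1{L_\Gamma}\sum_ju_{\Gamma j}\times\delta t_j,\qquad\|\theta\|_L^2=\sum_\Gamma L_\Gamma\theta_\Gamma^2 .
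\]
The corners \textit{chosen} by $\tau$ are all corners at terminals of degree two, and one corner at each terminal of degree three. For a chosen corner, write $\Gamma\to\Gamma'$ if its edge in $\Gamma'$ lies $2\pi/3$ anticlockwise from its edge in $\Gamma$. Let
\[
\mathcal K_\tau=\{\theta:\theta_\Gamma\le\theta_{\Gamma'}\text{ whenever }\Gamma\to\Gamma'\}.
\]

\begin{prop}\label{prop:plane}
In the obstacle-free plane, let $\theta$ be the projection of $\theta^0$ onto $\mathcal K_\tau$ in the norm $\|\cdot\|_L$. Then $X_\tau(\delta t)$ turns every edge of $\Gamma$ through the angle $\theta_\Gamma$, to first order, and
\begin{equation}\label{eq:Vplane}
2V_\tau=\|\theta^0\|_L^2-\|\theta^0-\theta\|_L^2 .
\end{equation}
\end{prop}

\begin{pf}
Consider a chosen corner $\Gamma\to\Gamma'$ at terminal $j$, and let $\nu,\nu'$ be the unit vectors along its edges, pointing away from $j$. The constraints allow the node carrying these edges to move by $\delta t_j+(2f/\sqrt3)(\nu+\nu')$, with $f\ge0$. All other nodes lying at terminals move with them.

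Once the numbers $f$ are fixed, the components decouple. In $\Gamma$ put $\beta_e=u_e\times b_e$. The unit vectors at each Steiner point sum to zero, so only the leaves contribute to $\sum_e\beta_e$. Since $\nu\times\nu'=\sqrt3/2$,
\begin{equation}\label{eq:flow}
\sum_{e\in\Gamma}\beta_e=L_\Gamma\theta^0_\Gamma-\sum_{\Gamma\to\Gamma'}f+\sum_{\Gamma'\to\Gamma}f=:L_\Gamma\theta_\Gamma .
\end{equation}
If $\Gamma$ has $k$ leaves, then its Steiner points have $2k-4$ coordinates and it has $2k-3$ edges. The affine map from these coordinates to $(\beta_e)$ is injective, by the argument of Lemma~\ref{lem:rigid}. It is therefore onto the hyperplane \eqref{eq:flow}. On that hyperplane $\sum_e\beta_e^2/(2l_e)$ has the minimum $L_\Gamma\theta_\Gamma^2/2$, attained at $\beta_e=l_e\theta_\Gamma$.

It remains to minimise $\|\theta\|_L^2/2$ over $f\ge0$. The optimality conditions are $\theta_\Gamma\le\theta_{\Gamma'}$ at each chosen corner, with equality if $f>0$. Together with \eqref{eq:flow}, these characterise the projection of $\theta^0$ onto $\mathcal K_\tau$. Since $\mathcal K_\tau$ is a cone, $\theta$ is orthogonal to $\theta^0-\theta$, which gives \eqref{eq:Vplane}. \hfill$\qed$
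\end{pf}

An ESMT with $r$ terminals of degree three gives $3^r$ optimal types. The next theorem shows that the choice among them is hard, however small the perturbation.

\begin{thm}\label{thm:hard}
The following problem is NP-hard. One is given terminals $\bar t$ in the obstacle-free plane, their ESMT, which is promised to be unique, and a direction $\xi$, all with coordinates in $\mathbb Q(\sqrt3)$. One must find a full topology that realises an ESMT for $\bar t+\varepsilon\xi$ for arbitrarily small $\varepsilon>0$.
\end{thm}

\begin{pf}
We reduce from \textsc{Partition} \citep{Karp}, which asks whether given integers $c_1,\dots,c_r\ge0$ can be split into two groups of equal sum. By adding zeros we may assume that $r\ge2$ is a power of two.

Consider the planar binary tree with a trunk of length $1$, all angles $2\pi/3$, and ratio $\lambda_i$ between the edge lengths at levels $i+1$ and $i$. \cite{PST} proved that this infinite tree is the unique Steiner tree for its root and limit points if $\lambda_i<1/5000$ and $\sum_i\lambda_i<\pi/5040$. It follows that each finite truncation is the unique ESMT for its leaves \citep[Corollary~1]{CT}.

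Take $\lambda_i=2^{-i}10^{-4}$ for $i\ge0$, and truncate at the level with $2r$ edges. The coordinates lie in $\mathbb Q(\sqrt3)$ and have $O(\log^2r)$ bits. Declare the $r$ last branching points to be terminals as well. The tree is still the unique ESMT. Its full components are a central one, $\Gamma_0$, and $2r$ single edges of a common length $l$.

At the $i$th terminal of degree three, let the anticlockwise order of the components be $\Gamma_0,\Gamma_i^-,\Gamma_i^+$. Let $\xi$ move only the free ends of the edges $\Gamma_i^\pm$, perpendicularly to those edges, so that $\theta^0_{\Gamma_i^\pm}=\pm c_i$ and $\theta^0_{\Gamma_0}=0$.

For an optimal type $\tau$, let $I$ be the set of indices at which it chooses $\Gamma_0\to\Gamma_i^-$, and $I'$ the set at which it chooses $\Gamma_i^+\to\Gamma_0$. The constraint from the third corner, $\Gamma_i^-\to\Gamma_i^+$, is already satisfied by $\theta^0$. Writing $x=\theta_{\Gamma_0}$ and minimising over the other coordinates, we find that $\|\theta^0-\theta\|_L^2=\min_x\psi(x)$, where
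\[
\psi(x)=L_{\Gamma_0}x^2+l\sum_{i\in I}(c_i+x)_+^2+l\sum_{i\in I'}(c_i-x)_+^2 .
\]
This function is convex and differentiable, and $\psi(0)\le l\sum_ic_i^2$. Hence $\min\psi\le l\sum_ic_i^2$. Equality holds exactly when $I\cup I'$ contains all $i$ with $c_i>0$ and $\psi'(0)=0$. The last condition reads $\sum_Ic_i=\sum_{I'}c_i$. By \eqref{eq:Vplane}, if a partition exists, then the types minimising $V_\tau$ are exactly those for which $I$ and $I'$ give one.

The vector $\varphi$ is the same for all optimal types, since its $j$th block is the sum of the unit vectors of the edges arriving at terminal $j$. Also $V_\tau$ is homogeneous of degree two in $\delta t$. By Theorem~\ref{thm:main}(i) and (ii), any topology solving the stated problem is optimal and minimises $V_\tau$ for the direction $\xi$. Inspecting its sets $I$ and $I'$ therefore decides \textsc{Partition}. \hfill$\qed$
\end{pf}

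\section{Examples}\label{sec:examples}

In this section, we apply the theorem across a change of topology, and then show that its form and its hypotheses are needed. All examples are planar, with coordinates $(x,y)$.

\subsection{Example 1: Birth of a Steiner point}

We continue the three-terminal example of \cite{RYA} to the position at which its topology changes. Let $\bar t_1=(1/\sqrt3,0)$, $\bar t_2=(1,0)$ and $\bar t_3=(0,1)$. The ESMT consists of two edges forming a corner at $\bar t_1$, so \eqref{eq:source} does not apply. Move the first terminal by $(-\varepsilon,0)$.

The two components have lengths $1-1/\sqrt3$ and $2/\sqrt3$, and $\theta^0=(0,-3\varepsilon/4)$. If $\varepsilon<0$, then $\theta=\theta^0$ and no Steiner point is predicted. If $\varepsilon>0$, the projection makes the two angles equal, and \eqref{eq:flow} places a new Steiner point at
\[
\bar t_1+(-\varepsilon,0)+(2-\sqrt3)\,\varepsilon\left(\tfrac12,\tfrac{\sqrt3}2\right)+O(\varepsilon^2).
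\]
For $t_1=(0.55,0)$ the prediction is $(0.5537,0.0063)$, while the exact point is $(0.5540,0.0066)$, both to four decimal places.

\subsection{Limits of the approximation theorem}\label{ssec:limits}

\textit{A singular Hessian.} Let $\bar t_1=(-1,1)$ and $\bar t_2=(4,0)$. Give weight $1$ to the half-planes $y\ge1$ and $y\le0$, and to the squares of side $1/2$ centred at the terminals. Give weight $\sqrt2$ to the rectangle $[0,3]\times[0,1]$, and a large finite weight to the rest of the strip.

For small $\beta\ge0$ put $k_\beta=\sqrt{2-\cos^2\beta}$. Let $f_\beta=x\cos\beta-\psi$, where $\psi$ equals
\begin{itemize}
\item $y\sin\beta$ on the lower half-plane and the square at $\bar t_2$;
\item $k_\beta y$ on the rectangle;
\item $k_\beta+(y-1)\sin\beta$ on the upper half-plane and the square at $\bar t_1$.
\end{itemize}
These functions extend to the plane with a common Lipschitz constant, and we take the large weight to exceed it. Then every path costs at least the increase of $f_\beta$ along it. Equality holds only for paths that follow $\nabla f_\beta$ within the listed regions.

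Taking $\beta=0$, we see that the paths
\[
\bar t_1\to(x,1)\to(x+1,0)\to\bar t_2,\qquad0\le x\le2,
\]
are all minimum trees. The Hessian with respect to the entry and exit points is therefore singular.

Now raise $t_1$ by $\varepsilon\rho$ and lower $t_2$ by $\varepsilon(1-\rho)$, where $1/4<\rho<3/4$. Choose $\beta$ with $\varepsilon\cot\beta+\cos\beta/k_\beta=5$. For small $\varepsilon>0$, the gradient line of $f_\beta$ joins the terminals and is the unique minimum tree. It again consists of three segments, and its entry point tends to $(4\rho-1,1)$ as $\varepsilon\to0$. The limit depends on the direction of the perturbation, so no formula based at a single $\bar s$ can be correct. The limit is the minimiser of the quadratic term $\rho^2/(x+1)+(1-\rho)^2/(3-x)$, in agreement with Theorem~\ref{thm:main}(ii).

\textit{A terminal on a boundary.} Let the weight be $1$ for $y\ge0$ and $2$ for $y<0$. Take $t_1=(0,\varepsilon)$, $t_2=(1,-\sqrt{24})$ and $t_3=(3,4)$, with small $\varepsilon\ge0$. Let $s=(x,0)$ minimise $\sqrt{x^2+\varepsilon^2}+G(x)$, where
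\[
G(x)=2\|(x,0)-t_2\|+\|(x,0)-t_3\| .
\]
Here $G'(0)=-1$ and $G''(0)=64/125$. So $x=0$ when $\varepsilon=0$. For $\varepsilon>0$, stationarity gives $\varepsilon^2/(2x^2)\sim64x/125$, that is, $x\sim(125\varepsilon^2/128)^{1/3}$.

We check that the three segments from $s$ form the unique minimum tree. Let $n_1^+$ and $n_3^+$ be the unit vectors from $s$ towards $t_1$ and $t_3$, with $n_1^+=(-1,0)$ if $\varepsilon=0$. Let $n_2^-$ point towards $t_2$ and have length $2$. Put $n_2^+=-n_1^+-n_3^+$. For $j=1,3$, let $n_j^-$ have the first coordinate of $n_j^+$ and the second coordinate of $-n_2^-/2$. For small $\varepsilon$ we have $\|n_2^+\|<1$ and $\|n_1^-\|,\|n_3^-\|<2$.

Define $f_j(p)=p^\top n_j^\pm$ on the upper and lower half-planes respectively. By stationarity, these functions are continuous and sum to zero. Every network contains three edge-disjoint paths from some point $p$ to the terminals, so it costs at least
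\[
\sum_j\bigl(f_j(t_j)-f_j(p)\bigr)=\sum_jf_j(t_j).
\]
Equality forces the paths to $t_1$ and $t_3$ to be straight, with directions $n_1^+$ and $n_3^+$. Hence $p=s$, and the path to $t_2$ is straight as well. Thus a displacement of size $\varepsilon$ creates a Steiner point at distance of order $\varepsilon^{2/3}$ from the unique original tree. The boundary condition in Assumption~\ref{ass} cannot be dropped.

\textit{A curved obstacle.} Let $t_1=(2,0)$, $t_2=(0,0)$ and $p_0=(1,0)$, and put $\Phi(p)=\|p-t_1\|+2\|p-t_2\|$. The level set $\Phi=3$ is a smooth curve of positive curvature that passes through $p_0$ and separates the terminals. So for small $\kappa>0$ there is a nearby smooth convex curve on which
\[
\Phi(p)=3+\kappa\|p-p_0\|^4 .
\]
Give weight $2$ to its interior and weight $1$ to the rest of the plane. A path from $t_1$ to $t_2$ that last meets the curve at $p$ costs at least $\Phi(p)$. For $p$ near $p_0$, two segments attain this cost. The unique minimum tree is therefore the straight segment, which crosses transversally at $p_0$.

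Now move $t_1$ to $(2,\varepsilon)$. The optimal crossing tends to $p_0$ as $\varepsilon\to0$, and the cost of crossing at height $y$ near $p_0$ is
\[
3+\kappa y^4(1+o(1))-\varepsilon y(1+o(1))+O(\varepsilon^2).
\]
The entry point therefore moves by $y\sim(\varepsilon/4\kappa)^{1/3}$. So Theorem~\ref{thm:main} does not extend to all smooth convex obstacles.

\section{Conclusion and future work}\label{sec:conclusion}

For polyhedral obstacles and terminals off their boundaries, the first-order response of a Steiner minimum tree is governed by convex quadratic programmes, whether or not the topology changes. The matrix formula of \cite{RYA} is the case in which the programme has no active inequality and a nonsingular Hessian.

The theorem is local, and we have not estimated the constants $\varepsilon_0$ and $K$. It also requires all optimal types, whose number can be exponential. Theorem~\ref{thm:hard} shows that selecting one exactly is hard, but the reduction gives only weak NP-hardness and leaves room for approximation. Other natural questions are to find the fractional-order expansions that apply to terminals on boundaries, and to treat curved obstacles.

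\end{document}
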